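# A Counting Proof of the Deterministic Streaming Lower Bound for Longest Increasing Subsequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergün and Jowhari, and independently Gál and Gopalan, proved that a deterministic O(1)-pass streaming algorithm needs Ω(√n) bits of space to approximate the length of the longest increasing subsequence within 1 + ε, for a constant ε > 0. We give a short, self-contained proof that works for every constant approximation factor. The input is an arbitrary matrix, streamed column by column with each column repeated a constant number of times. The only tools are the splicing of inputs that produce the same memory states and the inequality of arithmetic and geometric means. Small variations give Ω(√(n/ε)) bits for 1/n ≤ ε ≤ 1/4, and Ω(√n) bits for constant factors when the input is a permutation. These bounds are also for deterministic O(1)-pass algorithms.

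## 1 Introduction

A streaming algorithm reads its input from left to right, once or a few times, and has far too little memory to store it. A basic task in this model is to measure how nearly sorted the input is. One such measure for a sequence σ of length n is LIS(σ), the length of its longest increasing subsequence. This paper concerns the memory that a deterministic algorithm needs to approximate it.

**Previous Results.** Gopalan, Jayram, Krauthgamer and Kumar [7] gave a deterministic one-pass (1 + ε)-approximation that stores O(√(n/ε)) words. They conjectured that Ω(√n) space is necessary. The conjecture was proved by Ergün and Jowhari [3, Theorem 4.1] and by Gál and Gopalan [5], in both cases through a direct-sum argument for a multi-party communication problem. The bound of [5] covers all constant factors. The journal version [4] of [3] gives Ω(√(n/ε)) for 1/n < ε ≤ 1/6.

Li and Zheng [9] adapted the construction of [3] to arbitrary constant factors using the Lovász Local Lemma. More recently, Gál, Kol, Saxena and Yu [6] proved a lower bound for randomized algorithms facing a white-box adversary, again by way of a communication game.

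**Our contributions.** We give a new proof of the lower bound theorem of [3]. For every α ≥ 1 and n ≥ ⌈4α⌉, we show that a deterministic p-pass α-approximation needs Ω(√n/(pα^{3/2})) bits, even on the alphabet {1, …, n}. Like the proof in [3], ours also holds in the blackboard model. It needs no probabilistic construction, error-correcting code or direct-sum lemma, and it invokes no known lower bound. The whole proof is in Section 3.

Section 4 is not needed for that proof. It uses the same argument to recover the bound of [4] and to handle permutations. We do not recover the additional alphabet-dependent logarithmic factor of [5]. The algorithm of [3] for distance to monotonicity is a separate result, which we do not discuss.

## 2 Preliminaries

We write [n] for {1, …, n}. A stream is a sequence in [n]ⁿ. As in [3], "increasing" means strictly increasing. Theorem 4.2 shows that this convention does not matter for the Ω(√n) bound.

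A deterministic p-pass algorithm with s bits of space has at most 2^s states and a fixed initial state. Its next state may be any function of the current state, the item read, the position and the pass number. Its output is a function of the final state.

The algorithm is an *α-approximation* if its output on every stream σ lies between LIS(σ)/α and LIS(σ). Other conventions reduce to this one: an output between c₁·LIS(σ) and c₂·LIS(σ), divided by c₂, is a (c₂/c₁)-approximation.

## 3 The space lower bound

We first recall the earlier approach, to show what is borrowed and what changes. Following [7], the proof in [3] places the input in a matrix whose rows use successive ranges of values, and streams the matrix by columns. An increasing subsequence can then move only right or down. We keep this layout and this observation.

The main work in [3] is to find exponentially many sparse rows such that any k of them, for a constant k > 320, can be spliced into a dense row. This takes a random construction, a recurrence for the probability of sparseness, a Chernoff bound and a union bound. A product lemma then passes from rows to matrices.

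We avoid constructing such a family by repeating each column. A repeated value is useless to an increasing subsequence, so *every* matrix gives a stream with small LIS. But if the algorithm confuses several matrices, the copies of a column can be taken from different ones, and each further value in a cell becomes useful. Confused matrices therefore take few values in an average cell, which bounds their number.

Contrasting equal inputs with distinct ones is a familiar device in deterministic streaming lower bounds [1, 2]. The closest uses we know are those of Li and Zheng, who combine paired columns with error-correcting codes, for longest common subsequence [9] and for LIS under non-standard arrival orders [10]. Bounding a family by the product of its projections is the pigeonhole step of [3, Lemma 4.3]; we apply it to single cells instead of rows. We know [6] only through its abstract and outline, and make no claim about how its hard instances relate to ours.

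### 3.1 Traces and splices

Fix a deterministic p-pass α-approximation with s bits of space. Divide the n positions into b consecutive *blocks*. The *trace* of a stream is the list of the algorithm's states at the end of each block in each pass. There are at most 2^{spb} traces, and the trace determines the output.

A *splice* of a set of streams is a stream in which each block equals the corresponding block of some member of the set. Different blocks may come from different members. The next fact is the usual rectangle property of deterministic protocols [8].

**Fact 3.1.** *If all the streams in a set have trace T, then so does every splice of the set.*

*Proof.* Use induction over the pb block readings. Suppose the run on the splice enters a block in the state prescribed by T (at the start, the initial state). Some member of the set enters that block in the same state and reads the same items there. Both runs therefore leave the block in the same state, which is the next state of T. ∎

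### 3.2 The counting argument

Let q, r, t be positive integers with qrt ≤ n. Give each cell (i, j) of an r × t grid its own interval of q integers,

$$I_{ij}=q\big((i-1)t+j-1\big)+[q].$$

The intervals increase along each row, and all values of row i are smaller than those of row i + 1. Let 𝓜 be the set of all q^{rt} matrices X with X_{ij} ∈ I_{ij} for every cell.

For X ∈ 𝓜, the stream σ(X) consists of q copies of the first column of X, then q copies of the second column, and so on. Each copy is read from top to bottom and forms one block, so b = qt. For example, with q = r = t = 2,

$$X=\begin{pmatrix}1&4\\6&7\end{pmatrix},\qquad \sigma(X)=1\;6\mid 1\;6\mid 4\;7\mid 4\;7 .$$

If qrt < n, append 1's to the last block to reach length n. Trailing 1's do not change the LIS of any stream, so we ignore them.

**Lemma 3.1.** *For every X ∈ 𝓜, LIS(σ(X)) ≤ r + t − 1.*

*Proof.* Suppose X_{ij} is followed by X_{i′j′} in an increasing subsequence. Then i ≤ i′ by the order of the values, and j ≤ j′ by the order of arrival. The two cells are different because their values differ. So i + j strictly increases along the subsequence, and it has only r + t − 1 possible values. ∎

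Partition 𝓜 into *classes* according to the trace of σ(X). For a class F, let

$$V_{ij}=\{X_{ij} : X\in F\}$$

be the set of values that F takes in cell (i, j).

**Lemma 3.2.** *For every class F and every row i, we have Σ_j |V_{ij}| ≤ α(r + t − 1).*

*Proof.* We build a splice τ of the streams σ(X), X ∈ F. For each column j, list V_{ij} as v₁ < … < v_k, where k ≤ q. For c = 1, …, k, take the c-th copy of column j from a matrix of F whose (i, j) entry is v_c. Take the remaining copies from any matrix of F.

The stream τ contains all the elements of V_{i1}, V_{i2}, …, V_{it} in increasing order, so LIS(τ) ≥ Σ_j |V_{ij}|. By Fact 3.1, the output on τ equals the output on σ(X) for X ∈ F. By Lemma 3.1 this output is at most r + t − 1. Since the algorithm is correct on τ, we get LIS(τ) ≤ α(r + t − 1). ∎

It remains to count the classes.

**Theorem 3.1.** *Let α ≥ 1, q = ⌈4α⌉ and n ≥ q. Every deterministic p-pass α-approximation of LIS on [n]ⁿ uses*

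$$s\ \ge\ \frac{\lfloor\sqrt{n/q}\rfloor}{pq}$$

*bits of space. In particular, for every constant ε > 0, a deterministic O(1)-pass (1 + ε)-approximation needs Ω(√n) bits.*

*Proof.* Take r = t = ⌊√(n/q)⌋, and let F be a class. By Lemma 3.2, the t² numbers |V_{ij}| have average at most 2α ≤ q/2. By the inequality of arithmetic and geometric means,

$$|F|\ \le\ \prod_{i,j}|V_{ij}|\ \le\ (q/2)^{t^2}\ =\ 2^{-t^2}\,|\mathcal M| .$$

So there are at least 2^{t²} classes. There are at most 2^{spqt} traces, and hence spqt ≥ t². ∎

**Remark 3.1.** Give each of the qt blocks to a separate player. The transcript of a deterministic blackboard protocol has the property in Fact 3.1, because each message depends only on the speaker's block and the earlier messages. The same count shows that a protocol announcing an α-approximation has at least 2^{t²} transcripts. Its total communication is therefore Ω(t²) bits, which is Ω(n) for constant α, with any number of rounds.

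## 4 Two extensions

### 4.1 Factors close to one

For small ε we use a tall matrix with two possible values in each cell.

**Theorem 4.1.** *For 1/n ≤ ε ≤ 1/4, every deterministic p-pass (1 + ε)-approximation of LIS on [n]ⁿ uses at least √(n/ε)/(32p) bits.*

*Proof.* Put k = ⌊1/(4ε)⌋, q = 2, t = ⌊√(n/(2k))⌋ and r = kt. Then k, t ≥ 1 and qrt ≤ n.

Fix a class F and a row i, and let d be the number of columns j with |V_{ij}| = 2. The splice τ of Lemma 3.2 has an increasing subsequence of length t + d within row i. Precede it with the top i − 1 entries of the first block, and follow it with the bottom r − i entries of the last copy of column t. This gives

$$r+t-1+d\ \le\ \mathrm{LIS}(\tau)\ \le\ (1+\varepsilon)(r+t-1).$$

Hence d ≤ ε(r + t) ≤ 2εkt ≤ t/2.

This holds for every row, so |F| ≤ 2^{rt/2}. Since |𝓜| = 2^{rt}, there are at least 2^{rt/2} classes. Thus 2spt ≥ rt/2, that is, s ≥ r/(4p). Finally, using ⌊x⌋ ≥ x/2 for x ≥ 1 twice gives r ≥ √(kn/8) ≥ √(n/ε)/8. ∎

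### 4.2 Permutations

To keep every splice a permutation, we make the set of values in each block independent of X, and encode X in their order.

**Theorem 4.2.** *Let α ≥ 1, q = ⌈8α⌉ and n ≥ q³. A deterministic p-pass algorithm that α-approximates LIS on every permutation of [n] uses at least ⌊√(n/q³)⌋/(pq) bits.*

*Proof.* Take r = t = ⌊√(n/q³)⌋ and start from σ(X) without padding. Associate with each value v the set R(v) = q(v − 1) + [q]. Replace each item x ∈ I_{ij} of σ(X) by a word of length q², as follows. List the sets R(v), v ∈ I_{ij}, in decreasing order of v. Write R(x) in increasing order and every other set in decreasing order.

As in Lemma 3.1, an increasing subsequence of the new sequence visits at most 2t − 1 cells. In cell (i, j) it uses at most q values of R(X_{ij}). It also uses at most one other value from each of the cell's q words, since those values are decreasing within a word. Its length is therefore at most 2q(2t − 1) < 4qt.

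On the other hand, a splice chosen as in Lemma 3.2 contains all the sets R(v), v ∈ V_{i1} ∪ … ∪ V_{it}, in increasing order. Its LIS is at least q·Σ_j |V_{ij}|.

In each of these sequences and their splices, every u ∈ [q²t²] occurs exactly q times, once in each copy of its column. Replace its occurrence in the c-th copy by qu − c + 1. Unequal values keep their order, and equal values become decreasing. Then put n, n − 1, …, q³t² + 1 at the start of the first block. Neither operation changes LIS, and both act block by block. Afterwards all the sequences and their splices are permutations of [n].

Define the classes by the traces of these permutations. The proof of Lemma 3.2 now gives q·Σ_j |V_{ij}| ≤ 4αqt for every row i. So the numbers |V_{ij}| have average at most 4α ≤ q/2. There are still qt blocks, and the count in Theorem 3.1 gives spqt ≥ t². ∎
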